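# Optimal Approximation of Chance-Constrained Submodular Functions without Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint limits the probability that the random weight of a solution exceeds a budget. For general weight distributions, the known algorithms with near-optimal approximation ratios exceed the budget or the tolerated probability, even for linear objectives. We show that neither relaxation is needed. For arbitrary independent nonnegative discrete weights, we give a deterministic algorithm that always returns a feasible solution. Its ratio is $1-1/e-\varepsilon$ for monotone submodular objectives and $1-\varepsilon$ for linear ones. If every weight value has probability at least $p$, it runs in time $N^{\mathrm{poly}(\log(1/p),1/\varepsilon)}$ on inputs of length $N$. This is polynomial for fixed $p$ and quasi-polynomial for empirical distributions. Under the Exponential Time Hypothesis, the latter case requires quasi-polynomial time for every constant ratio. If the tolerated probability may be exceeded by an arbitrarily small constant, we obtain the same ratios in polynomial time with no condition on $p$.

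## 1 Introduction

Decisions under a budget often have to be made before their costs are known. A chance constraint requires that the total cost exceeds the budget $B$ with probability at most $\alpha$. Doerr et al. (2020) studied the maximization of monotone submodular functions under such a constraint. They replaced the constraint by a Chernoff or Chebyshev surrogate and analyzed greedy algorithms for uniformly distributed weights of equal dispersion.

With deterministic weights, the best possible ratio is $1-1/e$ (Nemhauser and Wolsey 1978; Feige 1998; Sviridenko 2004). The basic question is whether this ratio survives when the weights have arbitrary independent distributions and the chance constraint must hold as stated. There are two obstacles. A fixed tail bound can reject all good solutions, and computing the violation probability of a single set is #P-hard (Kleinberg, Rabani, and Tardos 2000).

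### 1.1 Our Results

We maximize a monotone submodular function $f$ subject to $\Pr[W(S)>B]\le\alpha$, where $W(S)$ is a sum of independent nonnegative weights. All guarantees refer to the optimum of this chance-constrained problem. Let $N$ be the input length and $p$ the smallest probability of a weight value.

Our main result (Theorem 2) is a deterministic $(1-1/e-\varepsilon)$-approximation that **violates neither $B$ nor $\alpha$**. It works for all $B$ and $\alpha$ and runs in time
$$N^{O(\varepsilon^{-13}\log^6(2/p))}.$$
For linear $f$, which is the chance-constrained knapsack problem, the ratio is $1-\varepsilon$. The running time is polynomial for fixed $p$ and $\varepsilon$. It is quasi-polynomial for *empirical distributions*, where each weight is uniform on an explicit list of observations and hence $p\ge1/N$.

This type of running time is necessary (Theorem 3). Under the Exponential Time Hypothesis (ETH), no constant ratio can be achieved for empirical distributions in time $N^{(\log N)^{o(1)}}$, even if $f(S)=|S|$.

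The dependence on $p$ disappears if a violation probability of $\alpha+\delta$ is accepted (Theorem 1). We then obtain the same ratios, with the exact budget, in time $N^{O(\varepsilon^{-9}\log^2(2/\delta))}$. This result also applies to continuous distributions.

The main idea is to compare a solution directly with an unknown optimal solution. We give up a small random part of the optimum and guess a few of its elements. A short list of linear inequalities then forces a violation probability no larger than that of the optimum. A greedy algorithm optimizes under these inequalities.

### 1.2 Related Work

Doerr et al. (2020) obtain the ratio $(1-o(1))(1-1/e)$ for identically distributed uniform weights, and $(1/2-o(1))(1-1/e)$ for uniform weights of equal dispersion. These bounds hold for growing $B$ and refer to the deterministic optimum. Neumann and Neumann (2020) prove comparable guarantees for evolutionary algorithms. Yan et al. (2023) reach $1/2-o(1)$ for uniform weights with equal means, and they name general weights and other distributions as future work. Chen and Maehara (2019) achieve $1-1/e-\varepsilon$ for normal weights. For arbitrary distributions they achieve it by relaxing both $B$ and $\alpha$.

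For linear objectives, Kleinberg, Rabani, and Tardos (2000) give a feasible $O(\log(1/\alpha))$-approximation for scaled Bernoulli weights. Approximation schemes with the exact budget exist for Poisson weights (Goel and Indyk 1999) and normal weights (Goyal and Ravi 2010). The schemes of Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) handle general weights but relax both parameters.

Two works are closest to ours. De (2018) keeps $B$ and allows probability $\alpha+\varepsilon$, in time $n^{\tilde O(1/(p\varepsilon^2))}$ for $n$ discrete weights. De, Khanna, and White (2025) keep $B$ for arbitrary distributions and allow probability $4\sqrt\alpha+\varepsilon$. Our results improve on both already for linear objectives.

We use several known ideas. Reducing a chance constraint to guessed linear constraints goes back to Goel and Indyk (1999). Poisson approximation is central in Li and Yuan (2013), and De (2018) guesses dominant elements. Paying for rounding with discarded elements is in the spirit of linear grouping (Fernandez de la Vega and Lueker 1981). Our greedy routine is a variant of that of Azar and Gamzu (2012). We also use Cramér's exponential change of measure and the classical representation of a counting process as a time-changed Poisson process.

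Section 2 introduces the problem, the algorithms and the probabilistic tools. Section 3 derives linear conditions for the chance constraint. Sections 4 and 5 prove the approximation results, and Section 6 proves the lower bound.

## 2 Chance-Constrained Submodular Functions

Let $V$ be a set of $n$ elements. The function $f:2^V\to\mathbb R_{\ge0}$ is given by a value oracle. It is monotone and submodular, that is, the gain $f(X\cup\{v\})-f(X)$ is nonnegative and nonincreasing in $X$. We put $\rho=1$ if $f$ is linear and $\rho=1-1/e$ otherwise.

The weights $W(v)$ are independent. Each is given by a table of nonnegative integer values and their rational probabilities, all in binary. The budget $B\ge0$ is an integer. Rational values reduce to this case by scaling. We write
$$W(X)=\sum_{v\in X}W(v),\qquad G_X(t)=\Pr[W(X)>t],\qquad F_X(t)=1-G_X(t).$$
A set $X$ is *feasible* if $G_X(B)\le\alpha$, and $\mathrm{OPT}$ is the largest value of a feasible set.

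Let $a(v)$ and $w(v)$ be the smallest and largest values of $W(v)$, and let $b=1+\lceil\ln(1/p)\rceil$. For a vector $c\in\mathbb R^V$ we write $c(X)=\sum_{v\in X}c(v)$. Vectors are compared entrywise.

We assume that $1/\varepsilon\ge10$ is an integer and put $\gamma=\varepsilon/10$. An integer $k\ge\gamma^{-2}$ will be chosen later. It determines
$$d=\frac{21k}{\gamma},\qquad \eta=\frac{\gamma^2}{16d},\qquad \kappa=\frac{2}{\gamma\eta},\qquad L=4(N+k).$$

### 2.1 Greedy Algorithms

Let $\Theta$ be the set of integer powers of $1+\gamma/(8b)$ in $[2^{-L},2^L]$. Our algorithms use the following nonnegative cost vectors, which we call *tests*.

| Test | Range of the index |
|---|---|
| $h_t(v)=\min\{2e^k,\,-\ln\Pr[W(v)<t]\}$ | $t$ is a positive value of some weight |
| $m_\tau(v)=E[\min\{W(v),\tau\}]/\tau$ | $\tau=1,2,4,\dots,2^L$ |
| $r_\theta(v)=-\ln E[e^{-\theta(W(v)-a(v))}]$ | $\theta\in\Theta$ |
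| $\ell_\theta(v)=\theta^{-1}\ln E[e^{\theta W(v)}]$, with $\ell_0(v)=E[W(v)]$ | $\theta\in\Theta\cup\{0\}$ |
| $a(v)$ | a single test |

The last three rows are used only if $k\ge b$. Each row is a *chain*, meaning that its vectors are totally ordered. We call the last two chains *narrow*.

As a function of $\theta\ge0$, the entry $r_\theta(v)$ is nondecreasing and concave, starts at $0$, and is at most $b$. The entry $\ell_\theta(v)$ is nondecreasing and satisfies
$$p\,w(v)\le\ell_\theta(v)\le w(v),\qquad \ell_\theta(v)\ge w(v)-\frac b\theta,\qquad \ell_\theta(v)\le(1+\theta w(v))\,\ell_0(v)\ \text{ if }\theta w(v)\le1. \tag{1}$$

A *constraint* is a pair $(c,\beta)$, where $c$ is a test and $\beta$ is either $0$ or a power of $1+\gamma/8$ in $[2^{-L},2^L]$.

- A set $K$ *fits* the constraint if $c(K)\le\beta$ and $c(v)\le\eta\beta$ for all $v\in K$.
- A set $S$ *obeys* the constraint if $c(S)\le(1-\gamma)\beta$.

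**Algorithm 1 (Greedy with prices).** The input is a monotone submodular function $g$ with $g(\emptyset)=0$ and at most $d$ constraints $(c_j,\beta_j)$.

1. If $\beta_j>0$, compute rationals $A_j(v)\ge0$ with $0\le c_j(v)/\beta_j-A_j(v)\le\gamma/(4n)$. Put $A_j=0$ for all other $j\le d$.
2. Delete every $v$ for which some $j$ has $A_j(v)>\eta$ or $c_j(v)>0=\beta_j$.
3. Set $S=\emptyset$, $P=0$, $y_1=\dots=y_d=1$ and $\nu=4d/\gamma$.
4. While $P<1-2\gamma$ and an unchosen element remains:
   - Define the prices $\pi(v)=\sum_jy_jA_j(v)/\sum_jy_j$.
   - Add to $S$ an element $v$ with the largest ratio of gain to price. Elements of price zero come first.
   - Increase $P$ by $\pi(v)$ and multiply each $y_j$ by $1+\nu A_j(v)$.

**Lemma 1.** *In time polynomial in $N$ and $k$, one can compute a set $S$ that obeys all given constraints and has $g(S)\ge(1-2\gamma)\rho\,g(K)$ for every $K$ that fits all of them.*

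*Proof.* The set $K$ survives step 2 and always has $\pi(K)\le1$. By submodularity, the gains of its elements sum to at least $g(K)-g(S)$. The chosen element $v$ therefore gains at least $\pi(v)(g(K)-g(S))$. At termination, either $K\subseteq S$ or
$$g(S)\ge(1-e^{-(1-2\gamma)})\,g(K)\ge(1-2\gamma)(1-1/e)\,g(K).$$

Each iteration multiplies $\sum_jy_j$ by $1+\nu\pi(v)$, so $\ln y_j\le\ln d+\nu P$. We also have $\ln y_j\ge\nu A_j(S)/(1+\nu\eta)$ and $P\le1-2\gamma+\eta$. Hence
$$A_j(S)\le(1+\gamma/4)(1-2\gamma+\eta+\gamma/4)\le1-5\gamma/4.$$
The rounding in step 1 contributes at most $\gamma/4$, so $S$ obeys the constraints.

For linear $g$, we replace steps 3 and 4. Take an optimal vertex of $\{x:0\le x\le1,\ A_jx\le1-2\gamma\text{ for all }j\}$ and round up its at most $d$ fractional entries. The value is at least $(1-2\gamma)g(K)$, and $A_j(S)\le1-2\gamma+d\eta\le1-5\gamma/4$. ∎

**Algorithm 2 (Enumeration).** For every $H\subseteq V$ with $|H|\le d\kappa$ and every list of at most $d$ constraints, apply Lemma 1 on $V\setminus H$ to $g(X)=f(H\cup X)-f(H)$. Record $H\cup S$ as a *candidate*.

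There are $(Nk)^{O(1)}$ constraints. Algorithm 2 therefore takes time $N^{O(d\kappa)}=N^{O(k^2\varepsilon^{-5})}$.

### 2.2 Concentration Bounds

We use the Chernoff bounds in the following form. Let $Y$ be Poisson or a sum of independent $[0,1]$-valued variables, and let $0\le x\le1$. Then
$$\Pr[Y\ge(1+x)\mu]\le e^{-x^2\mu/3}\ \text{ if }E[Y]\le\mu,\qquad \Pr[Y\le(1-x)\mu]\le e^{-x^2\mu/2}\ \text{ if }E[Y]\ge\mu.$$
The next two lemmas provide a converse to exponential tail bounds, with a loss that does not depend on $n$.

**Lemma 2.** *Let $Y$ be a nonnegative or nonpositive discrete variable whose values all have probability at least $p$. Let $\Lambda=\ln E[e^Y]$, and let $Q$ be the law with density $e^{Y-\Lambda}$. Then $\mathrm{Var}_Q[Y]\le2b^2|\Lambda|$ and $E_Q[Y]-\Lambda\le b|\Lambda|$.*

*Proof.* Note that $\max Y\le\Lambda+\ln(1/p)$.

Suppose $|\Lambda|\ge1$. The second claim is then immediate. For $D=\max Y-Y$ we have $E_Q[e^D]\le1/p$, so $Q[D>x]\le\min\{1,e^{-x}/p\}$. Integration gives $\mathrm{Var}_Q[Y]\le E_Q[D^2]\le b^2+1\le2b^2$.

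Suppose $|\Lambda|<1$ and $Y\ge0$. Then $Y\le b$. From $ye^y\le(1+y)(e^y-1)$ we get $E_Q[Y]\le(1+b)(1-e^{-\Lambda})\le(1+b)\Lambda$. Both claims follow, since $E_Q[Y^2]\le bE_Q[Y]$.

Suppose $|\Lambda|<1$ and $Y\le0$. The second claim holds because $E_Q[Y]\le0$. From $y^2e^y\le1-e^y$ for $y\le0$ we get $E_Q[Y^2]\le e^{|\Lambda|}-1\le2|\Lambda|$. ∎

**Lemma 3.** *Let $Y$ be a sum of independent variables as in Lemma 2, all of the same sign, and let $s<\max Y$. There is a $\theta\ge0$ such that $\Lambda=\ln E[e^{\theta Y}]$ satisfies*
$$\Pr[Y>s]\ge\tfrac34\exp\big(\Lambda-\theta s-6b\sqrt{|\Lambda|}\big)\qquad\text{and}\qquad\theta s-\Lambda\le b|\Lambda|.$$

*Proof.* Let $\mu_\theta$ and $\sigma_\theta$ be the mean and standard deviation of $Y$ under the law $Q_\theta$ with density proportional to $e^{\theta Y}$. If $Y$ is constant or $\mu_0-2\sigma_0\ge s$, then $\Pr[Y>s]\ge3/4$ and $\theta=0$ works.

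Otherwise, some $\theta>0$ has $\mu_\theta-2\sigma_\theta=s$, because this expression is continuous and tends to $\max Y$. Chebyshev's inequality gives $Q_\theta[s<Y<s+4\sigma_\theta]\ge3/4$. Hence
$$\Pr[Y>s]\ge\tfrac34e^{\Lambda-\theta s-4\theta\sigma_\theta}.$$
The summands remain independent under $Q_\theta$. Summing Lemma 2 over them gives $\theta^2\sigma_\theta^2\le2b^2|\Lambda|$ and $\theta\mu_\theta-\Lambda\le b|\Lambda|$. ∎

For a set $X$, let $X^-$ be obtained by deleting two elements with the largest values $w(v)$. If $|X|\le2$, then $X^-=\emptyset$. This deletion creates slack at all thresholds simultaneously.

**Lemma 4.** *Let $G=G_{X^-}(t)$ lie in $(0,1)$. Let $w^*=\max_{v\in X^-}w(v)$ and $\mu=E[W(X^-)]/w^*\le n$. Then*
$$G_X(t)\ge G+\frac{p^2\,G(1-G)}{1+\mu}.$$

*Proof.* Let $\omega=\Pr[t-2w^*<W(X^-)\le t]$. With probability at least $p^2$, both deleted elements weigh at least $w^*$. Thus $G_X(t)\ge G+p^2\omega$.

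Replace the weights in $X^-$ one at a time by independent copies $W'_1,\dots,W'_q$, and let $Y_0,\dots,Y_q$ be the successive sums. Each sum is distributed as $W(X^-)$, and $Y_j-Y_{j-1}\le W'_j\le w^*$.

The sums $Y_0$ and $Y_q$ are independent. So with probability at least $(1-G-\omega)G$, we have $Y_0\le t-w^*$ and $Y_q>t$. In this event the sequence crosses the interval $[t-w^*,t]$, and therefore
$$\sum_jW'_j\,\mathbf 1[t-2w^*<Y_{j-1}\le t]\ge w^*.$$
Since $W'_j$ is independent of $Y_{j-1}$, the left side has expectation $\mu w^*\omega$. Hence $\mu\omega\ge G(1-G)-\omega$. ∎

The next lemma is a known approximate counting result (Gopalan et al. 2011; Li and Shi 2014). We include the short argument.

**Lemma 5.** *Given $X$ and $\xi\in(0,1)$, one can compute in time $\mathrm{poly}(N,1/\xi)$ a function $\hat G$ with $G_X\le\hat G\le G_X+\xi\min\{G_X,F_X\}$.*

*Proof.* Add one element at a time, using $G_{Y\cup\{v\}}(t)=\sum_x\Pr[W(v)=x]\,G_Y(t-x)$. After each step, round all values up to $O(\log(n/\xi))$ significant bits. Each resulting function is monotone with values in $\{0\}\cup[p^n,2]$, so it has polynomially many steps. We obtain $G'$ with $G_X\le G'\le(1+\xi)G_X$. Rounding down in the same recursion for $F_X$ gives $F'$ with $(1-\xi)F_X\le F'\le F_X$. Take $\hat G=\min\{G',1-F'\}$. ∎

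## 3 Chance Constraint Conditions

For a test $c$, let $c^{[k]}(R)$ be the sum of the entries of $c$ on $R$ without the $k$ largest ones. We say that $S$ is *covered* by $R$ if the following conditions hold.

- **(C1)** $c(S)\le(1-\gamma)\max\{e^{-k},c^{[k]}(R)\}$ for every test with $c^{[k]}(R)\le e^k$.
- **(C2)** $c(S)\le(1-\gamma)\,c^{[k]}(R)$ for every test in a narrow chain.

The sets $S$ and $R$ may overlap, since we only compare distributions. We first show that a few constraints enforce all these conditions at a small loss in value.

**Lemma 6.** *For every $T\subseteq V$ there are disjoint sets $H,K\subseteq T$ and at most $20k/\gamma$ constraints such that*

1. *$|H|\le d\kappa$ and $f(H\cup K)\ge(1-2\varepsilon)f(T)$;*
2. *$K$ fits all these constraints;*
3. *every set that obeys all these constraints is covered by $R=T\setminus H$.*

*Proof.* For a test $c$, let $y(c)$ be its $\kappa$-th largest entry on $T$, or $0$ if $|T|<\kappa$. Put $\hat c(v)=\min\{c(v),y(c)\}$ and call $\hat c(T)$ the *size* of $c$. If $c\le c'$, then $\hat c\le\hat c'$. Moreover,
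$$\hat c(v)\le\hat c(T)/\kappa\quad\text{for all }v. \tag{2}$$

*Segments.* We cut each chain into segments. In a chain that is not narrow, the tests of size at most $e^{-k}/2$ form the *low* segment, and those of size above $e^{2k}$ form the *high* segment. The remaining tests form *regular* segments, within which the size varies by a factor of at most $1+\gamma$.

In a narrow chain, either all sizes are zero, or they are all at least $p$ and differ by a factor of at most $1/p\le e^k$. This follows from (1) and integrality. In the first case the chain is one *zero* segment. In the second case we cut it into regular segments. Every chain needs at most $4k/\gamma$ segments. We denote the smallest and largest tests of a segment by $c_-$ and $c_+$.

*The sets.* For every segment, put into $H_0$ the $\kappa$ elements of $T$ with the largest entries of $c_+$, or all of $T$ if $|T|<\kappa$. Then $|H_0|\le d\kappa$.

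Let $D$ contain each element of $T$ independently with probability $\varepsilon$. By (2) and the Chernoff bound,
$$\hat c_-(D)\ge\tfrac\varepsilon2\,\hat c_-(T)\quad\text{for every segment}, \tag{3}$$
except with probability at most $de^{-\varepsilon\kappa/8}\le\varepsilon$. Submodularity gives $E[f(T\setminus D)]\ge(1-\varepsilon)f(T)$, and monotonicity gives $f(T\setminus D)\le f(T)$. So we can fix a set $D$ that satisfies (3) and has $f(T\setminus D)\ge(1-2\varepsilon)f(T)$.

Put $H=H_0\setminus D$ and $K=T\setminus(H_0\cup D)$. The first claim holds, and $R$ is the disjoint union of $K$ and $D$.

*The constraints.* Fix a segment and let $s=\hat c_-(T)$. By (2), (3) and $k/\kappa\le\gamma$, every test $c$ in the segment satisfies
$$c^{[k]}(R)\ge\hat c_-(K)+\hat c_-(D)-ks/\kappa\ge\hat c_-(K)+4\gamma s. \tag{4}$$
Also, $c_+=\hat c_+$ on $K$, because $K$ avoids $H_0$.

For a high segment, (4) gives $c^{[k]}(R)>e^k$, so no constraint is needed. For a zero segment, use $(c_+,0)$. For a low segment, use $(c_+,\beta)$ with $e^{-k}/2\le\beta\le e^{-k}$. In both cases $K$ fits by (2), and obeying the constraint gives the required conditions for the segment.

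For a regular segment, let $x=c_+(K)+\gamma s$ and use $(c_+,\beta)$ with $x\le\beta\le(1+\gamma/8)x$. The set $K$ fits, since $c_+(v)\le2s/\kappa=\eta\gamma s\le\eta\beta$ for $v\in K$. The vector $\hat c_+-\hat c_-$ is nonnegative and sums to at most $\gamma s$ on $T$. Therefore $x\le\hat c_-(K)+2\gamma s\le2s$, and (4) yields
$$\beta\le\hat c_-(K)+3\gamma s\le c^{[k]}(R)$$
for every test $c$ in the segment. A set $S$ that obeys the constraint thus has $c(S)\le c_+(S)\le(1-\gamma)c^{[k]}(R)$. ∎

Next we show that covering implies approximate stochastic dominance, with no change of the threshold.

**Lemma 7.** *Let $S$ be covered by $R$, and let $R'\in\{R,R^-\}$. Then, for all $t$,*
$$G_S(t)\le G_{R'}(t)+5e^{-\gamma^2k/96}.$$

*Proof.* We couple the weights of $S$ and $R'$ so that $W(S)\le W(R')$ outside five events, each of probability at most $e^{-\gamma^2k/96}$. Let $n_X(t)$ be the number of $v\in X$ with $W(v)\ge t$.

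*Generating the weights.* Let $t_1>t_2>\cdots$ be the positive weight values. Put $z_i(v)=-\ln\Pr[W(v)<t_i]\in[0,\infty]$ and $z_0(v)=0$.

We generate the weights of a set $X$ by reading a Poisson process of rate one from left to right. In stage $i$, we go through the elements $v\in X$ that have no weight yet. For each, we read a further interval of length $z_i(v)-z_{i-1}(v)$. If we meet a point, we stop there and assign $W(v)=t_i$. Elements that are never assigned receive weight $0$.

By the strong Markov property, the probability of meeting no point, given the past, is $\Pr[W(v)<t_i\mid W(v)\le t_i]$. The weights are therefore independent and have the correct laws. After stage $i$, exactly $n_X(t_i)$ points have been read. The length read is at most $z_i(X)$. It is at least the sum of $z_i(v)$ over the unassigned elements.

*The largest weights.* We use the same process for both sets. The set $S$ starts reading at $0$, and $R'$ starts at $\zeta=e^{-k}$. Outside two events of probability at most $e^{-k}$ each, $[0,\zeta]$ contains no point and $(\zeta,\zeta+e^k]$ contains at least $k$ points. We claim that then
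$$\min\{k-2,\,n_S(t)\}\le n_{R'}(t)\quad\text{for all }t>0. \tag{5}$$

It suffices to consider $t=t_i$ with $n_{R'}(t)<k-2$. After stage $i$, the unassigned elements of $R'$ include all but at most $k$ elements of $R$. Hence $R'$ has read the whole interval $(\zeta,\zeta+x]$, where $x=h_t^{[k]}(R)$. It has met fewer than $k$ points, so $x\le e^k$.

Condition (C1) now gives $h_t(S)\le\zeta+x<2e^k$. So no entry of $h_t$ on $S$ is capped, and $z_i(S)=h_t(S)$. Thus $S$ has read only within $[0,\zeta+x]$, and each point it has met was also met by $R'$. This proves (5).

*The remaining weight.* Let $\tau\ge1$ be the smallest power of two with $\mu:=m_\tau^{[k]}(R)\le k/4$. Put $M_X=\sum_{v\in X}\min\{W(v),\tau\}/\tau$. By (C1), $E[M_S]\le k/4$. So $M_S\le k/2$, except with probability $e^{-k/12}$. For $t\ge\tau$ we have $n_S(t)\le M_S$, and (5) then gives $n_S(t)\le n_{R'}(t)$.

If $\tau=1$, summing over $t\ge1$ shows $W(S)\le W(R')$. If $\tau>1$, then $m_{\tau/2}\le2m_\tau$ implies $\mu>k/8$. We have $E[M_S]\le(1-\gamma)\mu$ and $E[M_{R'}]\ge\mu$. Outside two events of probability at most $e^{-\gamma^2\mu/12}$ each,
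$$M_S\le(1-\gamma/2)\mu\le M_{R'}.$$
The claim follows from $W(X)=\tau M_X+\sum_{t>\tau}n_X(t)$, where the sum is over integers $t$. ∎

## 4 Arbitrary Independent Weights

The conditions above already give the optimal ratio when a small additive error in $\alpha$ is allowed.

**Theorem 1.** *For every $\delta\in(0,1)$, a deterministic algorithm finds, in time $N^{O(\varepsilon^{-9}\log^2(2/\delta))}$, a set $C$ with*
$$\Pr[W(C)>B]\le\alpha+\delta\qquad\text{and}\qquad f(C)\ge(\rho-\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Run Algorithm 2 with $k=\lceil96\gamma^{-2}\ln(10/\delta)\rceil$. Apply Lemma 5 with $\xi=\delta/2$ to each candidate. Return the best candidate with $\hat G(B)\le\alpha+\delta$.

Let $T$ be optimal, and consider the iteration that uses the set $H$ and the constraints of Lemma 6. By Lemma 1, it produces a set $S$ that is covered by $R=T\setminus H$ and satisfies
$$f(H\cup S)\ge(1-2\gamma)\rho\,f(H\cup K)\ge(1-3\varepsilon)\rho\,\mathrm{OPT}. \tag{6}$$
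Lemma 7 gives $G_S\le G_R+\delta/2$. Both $S$ and $R$ are disjoint from $H$. Conditioning on $W(H)$ therefore yields $G_{H\cup S}(B)\le G_T(B)+\delta/2\le\alpha+\delta/2$, so this candidate passes the check. Finally, replace $\varepsilon$ by $\varepsilon/3$. ∎

Changing each distribution function by at most $\delta/n$ in the supremum norm changes every $G_X$ by at most $\delta$. Theorem 1 thus extends to all nonnegative distributions for which such finite approximations are available. Running it on the approximations with tolerance $\alpha+\delta$ gives violation probability at most $\alpha+3\delta$. In particular, this covers uniform weights with arbitrary means and dispersions.

## 5 Discrete Weights without Constraint Violation

We now remove the error in $\alpha$. In the central range of the distribution, the slack from Lemma 4 absorbs the error of Lemma 7. In the two tails we use Lemma 3. We fix
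$$J_0=\Big(\frac{28b}{\gamma}\Big)^2,\qquad \delta_0=e^{-8bJ_0},\qquad \mu_0=\frac{128\ln(1/\delta_0)}{\gamma^2},\qquad \delta=\frac{p^2\delta_0}{4(1+\mu_0)},$$
$$k=\lceil96\gamma^{-2}\ln(5/\delta)\rceil,\qquad J_1=\frac{4b\,d\kappa}{\gamma}.$$
Then $k=O(b^3\varepsilon^{-4})$ and $b\le J_0\le k\le J_1$. Since $k\ge\gamma^{-2}\ge10^4$, we also have
$$b\le\eta J_1\qquad\text{and}\qquad17J_1/\gamma\le10^6k^7\le e^k. \tag{7}$$

**Lemma 8.** *If $S$ is covered by $R$ and $F_R(t)\ge\delta_0$, then $G_S(t)\le G_R(t)$.*

*Proof.* For $\theta>0$, let $\theta'$ be the largest point of $\Theta\cup\{0\}$ with $\theta'\le\theta$. Then $\ell_{\theta'}\le\ell_\theta\le(1+\gamma/2)\ell_{\theta'}$. Outside the range of $\Theta$, this follows from (1) and the integrality of $w$. Between grid points, it follows from Lemma 2, which bounds the derivative of $\ln\ell_\theta(v)$ with respect to $\ln\theta$ by $b$ whenever $w(v)>0$. So (C2) gives
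$$\ell_\theta(S)\le(1-\gamma/2)\,\ell_\theta(R^-)\le(1-\gamma/2)\,\ell_\theta(R)\quad\text{for all }\theta>0. \tag{8}$$

*Upper tail: $G_R(t)<\delta_0$.* Letting $\theta\to\infty$ in (8) shows $w(S)\le w(R)$. This settles the case $t\ge w(R)$.

For $t<w(R)$, apply Lemma 3 to $Y=W(R)$ and $s=t$. We must have $\Lambda>J_0$, since otherwise
$$G_R(t)\ge\tfrac34\exp\big(-bJ_0-6b\sqrt{J_0}\big)\ge\delta_0.$$
Hence $\gamma\Lambda/2\ge6b\sqrt\Lambda+1$. Markov's inequality and (8) give
$$G_S(t)\le e^{(1-\gamma/2)\Lambda-\theta t}\le e^{-1}e^{\Lambda-\theta t-6b\sqrt\Lambda}\le G_R(t).$$

*Central range: $\delta_0\le G_R(t)\le1-\delta_0$.* Let $G=G_{R^-}(t)\le1-\delta_0$. By Lemma 7, $G_S(t)\le G+\delta$. If $G\le\delta_0/2$, this is at most $\delta_0$ and we are done.

Otherwise $G(1-G)\ge\delta_0/4$. Define $w^*$ and $\mu$ as in Lemma 4 for $X=R$. If $\mu\le\mu_0$, that lemma gives $G_R(t)\ge G+\delta\ge G_S(t)$.

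If $\mu>\mu_0$, then
$$\Pr[W(R^-)\le(1-\gamma/8)\mu w^*]\le e^{-\gamma^2\mu/128}<\delta_0\le1-G,$$
so $t>(1-\gamma/8)\mu w^*$. Take $\theta=\gamma/(8w^*)$. By Markov's inequality, (8) and (1),
$$\ln G_S(t)\le\frac{\gamma\mu}8\Big[\big(1-\tfrac\gamma2\big)\big(1+\tfrac\gamma8\big)-\big(1-\tfrac\gamma8\big)\Big]\le-\frac{\gamma^2\mu}{32}.$$
Thus $G_S(t)<\delta_0\le G_R(t)$. ∎

The lower tail also matters, because the guessed elements may leave very little of the budget. For a set $R$ and an integer $t$ with $a(R)\le t<w(R)$, write
$$t'=t-a(R)+\tfrac12,\qquad\Theta(t,J)=\{\theta\in\Theta:\gamma/16\le\theta t'/J\le16/\gamma\}.$$
The set $\Theta(t,J)$ has at most $1+9b\gamma^{-1}\ln(256/\gamma^2)\le k/\gamma$ points.

**Lemma 9.** *Let $a(S)\le a(R)\le t<w(R)$ and $J_0\le J\le\max\{J_1,nb\}$. Suppose that $r_\theta(S)\le(1-3\gamma/4)(\theta t'+J)$ for all $\theta\in\Theta(t,J)$. Then $F_S(t)\ge e^{-(1-\gamma/4)J}$.*

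*Proof.* The interval that defines $\Theta(t,J)$ lies in $[2^{-L},2^L]$. Its smallest and largest grid points therefore satisfy $\theta_1t'\le\gamma J/8$ and $\theta_2t'\ge8J/\gamma$.

For $\theta\le\theta_2$, rounding $\theta$ up to a point of $\Theta(t,J)$ increases $\theta t'+J$ by a factor of at most $1+\gamma/8$. For $\theta>\theta_2$, concavity gives $r_\theta(S)\le(\theta/\theta_2)r_{\theta_2}(S)$, and we have $(\theta/\theta_2)(\theta_2t'+J)\le(1+\gamma/8)\theta t'$. Hence
$$r_\theta(S)\le(1-\gamma/2)(\theta t'+J)\quad\text{for all }\theta\ge0.$$

Apply Lemma 3 to $Y=a(S)-W(S)$ and $s=-t'$. By integrality and $a(S)\le a(R)$, the event $Y>s$ implies $W(S)\le t$. For the resulting $\theta$, put $x=\theta t'+J\ge J_0$. Then $\gamma x/4\ge6b\sqrt x+1$, and
$$F_S(t)\ge\tfrac34\exp\big(-J+\gamma x/2-6b\sqrt x\big)\ge e^{-J+\gamma x/4}\ge e^{-(1-\gamma/4)J}.\qquad∎$$

We must also recognize a good candidate without solving a #P-hard problem. Deleting two elements makes this possible.

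**Lemma 10.** *Given a set $C$, one can compute, in time $N^{O(1/\varepsilon)}p^{-O(1)}$, a subset $C'$ and a number $u$ such that $f(C')\ge(1-2\varepsilon)f(C)$ and $G_{C'}(B)\le u\le G_C(B)$.*

*Proof.* Order $C$ greedily by gain. Let $A$ consist of the first $1/\varepsilon$ elements, or of all of $C$ if it is smaller. Put $X=C\setminus A$ and $C'=A\cup X^-$. Every element of $X$ has gain at most $\varepsilon f(C)$ with respect to $A$, so $f(C')\ge(1-2\varepsilon)f(C)$.

Apply Lemma 5 to $X^-$ with $\xi=p^2/(2n+2)$. Since $\min\{G,1-G\}\le2G(1-G)$, Lemma 4 gives $G_{X^-}\le\hat G\le G_X$. Now take $u=\sum_x\Pr[W(A)=x]\,\hat G(B-x)$. This sum has at most $N^{1/\varepsilon}$ terms. ∎

**Theorem 2.** *A deterministic algorithm finds, in time $N^{O(\varepsilon^{-13}\log^6(2/p))}$, a set $C'$ with*
$$\Pr[W(C')>B]\le\alpha\qquad\text{and}\qquad f(C')\ge(\rho-\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Run Algorithm 2 with the value of $k$ fixed above, and apply Lemma 10 to every candidate. Return the best set $C'$ with $u\le\alpha$. Every such set is feasible, and the running time is $N^{O(k^2\varepsilon^{-5})}$, as claimed.

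Every feasible candidate passes the check $u\le\alpha$. It therefore suffices to exhibit a feasible candidate of value at least $(1-3\varepsilon)\rho\,\mathrm{OPT}$, and then to replace $\varepsilon$ by $\varepsilon/5$.

Let $T$ be optimal, and take $H$, $K$, $R$ and the constraints from Lemma 6. Put $q_t=\Pr[B-W(H)=t]$. Every positive $q_t$ satisfies
$$q_t\ge p^{|H|}\ge e^{-\gamma J_1/4}. \tag{9}$$
For integers $t$ with $a(R)\le t<w(R)$, define
$$I(t)=\sup_{\theta\ge0}\big(r_\theta(R)-\theta t'\big)\in[0,nb].$$
Markov's inequality gives $F_R(t)\le e^{-I(t)}$. We call such a $t$ *remote* if $q_t>0$ and $I(t)>J_1$.

*The candidate.* If remote thresholds exist, let $t_1$ be the largest one and let $J=I(t_1)$. For each $\theta\in\Theta(t_1,J)$, add a constraint $(r_\theta,\beta)$ with
$$\theta t_1'+J\le\beta\le(1+\gamma/8)(\theta t_1'+J).$$
The set $K$ fits these constraints. Indeed, $r_\theta(K)\le r_\theta(R)\le\beta$, and $r_\theta(v)\le b\le\eta\beta$ by (7).

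There are at most $d$ constraints in total, so Algorithm 2 tries this list together with $H$. The resulting set $S$ obeys all of them, is covered by $R$, and satisfies (6). It remains to show that $H\cup S$ is feasible.

*Thresholds that are not remote.* Let $t$ have $q_t>0$ and not be remote. We claim that $F_S(t)\ge F_R(t)$. This is trivial if $F_R(t)=0$, and it is Lemma 8 if $F_R(t)\ge\delta_0$.

Otherwise $a(R)\le t<w(R)$, and $J'=\max\{J_0,I(t)\}$ is at most $J_1$. For $\theta\in\Theta(t,J')$, inequality (7) gives
$$r_\theta(R)\le\theta t'+J'\le17J_1/\gamma\le e^k.$$
So (C1) yields $r_\theta(S)\le(1-\gamma)(\theta t'+J')$, and (C2) yields $a(S)\le a(R)$. By Lemma 9,
$$F_S(t)\ge e^{-J'}\ge\min\{\delta_0,e^{-I(t)}\}\ge F_R(t).$$

*Remote thresholds.* The added constraints allow us to apply Lemma 9 at $t_1$. This gives $F_S(t_1)\ge e^{\gamma J_1/4}F_R(t_1)$. By (9) and the monotonicity of $F_R$,
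$$q_{t_1}F_S(t_1)\ge F_R(t_1)\ge\sum_{t\text{ remote}}q_tF_R(t).$$
Thus the single threshold $t_1$ pays for all remote thresholds.

Adding the two parts, we obtain
$$F_{H\cup S}(B)=\sum_tq_tF_S(t)\ge\sum_tq_tF_R(t)=F_T(B)\ge1-\alpha.\qquad∎$$

## 6 Lower Bounds for Empirical Distributions

ETH states that 3-SAT on $s$ variables requires time $2^{\Omega(s)}$. We use the following consequence of the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the quasi-linear PCP theorem (Dinur 2007). Under ETH, there is a constant $\xi>0$ with this property: for no $c'>0$ can one distinguish, in time $2^{O(m^{1-c'})}$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $2\xi m$ clauses.

**Theorem 3.** *Assume ETH. For every $\lambda\in(0,1)$ there is a $c>0$ such that no deterministic algorithm computes a feasible $\lambda$-approximation for empirical distributions in time $N^{O(\log^cN)}$. This holds in each of the following settings.*

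1. *The objective is $f(S)=|S|$, and $\alpha\ge1/(4N)$. Here the algorithm may even use violation probability $2\alpha$.*
2. *The objective is a coverage function, $\alpha\in(0,1)$ is any fixed rational, and $\lambda>1/2$.*

*Proof.* The parameters in this proof are unrelated to those of the algorithms. Choose an integer $l\ge1$ with $(1-\xi)^l<\lambda$ in the first setting and $(1-\xi)^l<2\lambda-1$ in the second. Put $c=1/(10l)$ and assume that $m$ is large.

*Elements and conflicts.* We start from the consistency graph of Feige et al. (1996). Split the clauses into $g=\lceil m^c\rceil$ blocks of size at most $2m/g$. A *group* is an $l$-tuple of blocks, so there are $q=g^l$ groups. An element consists of a group and an assignment to its variables that satisfies all its clauses. Each group has at most $X=2^{\lceil6lm/g\rceil}$ elements.

Number the ordered pairs of distinct groups by $j=1,\dots,d$, where $d=q(q-1)$. For pair $j$, encode the assignments to the shared variables by distinct integers $y\in[1,X]$. Define $x_j(v)$ as follows.

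- If $v$ belongs to the first group of the pair and induces $y$, put $x_j(v)=y$.
- If $v$ belongs to the second group and induces $y$, put $x_j(v)=-y$.
- Otherwise, put $x_j(v)=-X$.

Distinct elements $u$ and $v$ *conflict* if $x_j(u)+x_j(v)>0$ for some $j$. This happens exactly when they belong to the same group or disagree on a variable.

A satisfying assignment gives $q$ elements without a conflict. In the negative case, every assignment satisfies at most $(1-\xi)g$ blocks completely. A conflict-free set then has at most $(1-\xi)^lq$ elements.

*Weights.* Let
$$Q=2X+1,\quad A=(d+1)Q,\quad B=(2q+6)A,\quad r=12(qd)^4,\quad U=r^{-12d^2-1}.$$
For each $j$, the weight $W(v)$ takes

- the *small* value $A+jQ+x_j(v)<2A$ of type $j$ with probability $r^{-2d^2-j^2}$;
- the *large* value $B-2A-2jQ$ of type $j$ with probability $Ur^{4d^2+2j^2}$.

With the remaining probability, $W(v)=0$. All probabilities are multiples of $U$, so each weight is uniform on a list of length $1/U$.

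Suppose a set has at least three elements, two of which conflict through $j$. With probability $U$, these two take their small values of type $j$ and a fixed third element takes the large value of type $j$. The total then exceeds $B$. The violation probability is therefore at least $U$.

Now consider a conflict-free set. It has at most $q$ elements, so its weight can exceed $B$ only in one of the following ways.

- Two elements take large values. Any specific such event has probability at most $(Ur^{6d^2})^2=U/r$.
- One element takes a large value and three take small values. Any specific such event has probability at most $Ur^{6d^2}r^{-6d^2-3}\le U/r$.
- One element takes a large value of type $j$, and two take small values of types $i,i'$ with $i+i'\ge2j$ and $(i,i')\ne(j,j)$. Then $i^2+i'^2\ge2j^2+1$, so any specific such event has probability at most $U/r$.

There are at most $3(qd)^4$ of these events. The violation probability is therefore at most $U/4$.

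*First setting.* Put $\alpha=U/4$. In the satisfiable case, $\mathrm{OPT}\ge q$. In the negative case, every set with violation probability at most $2\alpha$ has size at most $\max\{2,(1-\xi)^lq\}<\lambda q$.

*Second setting.* Add an element $z$ that has weight $B+1$ with probability $\pi$ and weight $0$ otherwise. Choose $\pi$ with denominator $O(1/U)$ such that
$$(1-\alpha)U/2\le\alpha-\pi<(1-\alpha)U.$$
Then $\pi+(1-\pi)U/4\le\alpha<\pi+(1-\pi)U$. Let $f(S)$ be the number of groups met by $S$, plus $q$ if $z\in S$. The optimum is $2q$ in the satisfiable case. In the negative case it is at most $q+\max\{2,(1-\xi)^lq\}<2\lambda q$.

*Size.* In both settings, the value of a $\lambda$-approximation distinguishes the two cases. We have $q=O(m^{1/10})$ and $\log(1/U)=O(m^{2/5}\log m)$, so $N=2^{O(m^{1-c})}$. A running time of $N^{O(\log^cN)}=2^{O(m^{1-c^2})}$ would contradict ETH. ∎

Under ETH, the exponents in Theorems 1 and 2 thus cannot be reduced to $(\log(1/\delta))^{o(1)}$ and $(\log(1/p))^{o(1)}$, respectively.

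## 7 Conclusion

For independent discrete weights, a chance constraint admits the same approximation ratio as a deterministic budget, up to $\varepsilon$, and it can be met exactly. The cost of the uncertainty appears in the running time. Its exponent is polylogarithmic in $1/p$, and under ETH this is optimal up to the degree of the polylogarithm.

Our exponents are large, so the results concern approximability and do not yet give practical algorithms. For continuous distributions, our guarantee retains the additive error $\delta$. Reducing the exponents and handling dependent weights are natural next steps.
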